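\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\C{\mathbb C}
\newcommand\cH{\mathcal H}
\newcommand\cI{\mathcal I}
\newcommand\cJ{\mathcal J}
\newcommand\cL{\mathcal L}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prob}[theo]{Problem}
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{On the quantum channels for which\\ Schr\"odinger's bridge problem is always solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friedland proved that a positivity improving quantum channel on $\C^{n\times n}$ can be scaled to a channel that carries any given faithful state to any other. We determine all channels with this property, in finite and in infinite dimension. In infinite dimension, a channel with full output support has it if and only if its compression to every closed subspace of finite codimension has infinite Kraus rank. In finite dimension, the channel must have a unital scaling and satisfy $n^2$ rank conditions. Both results are derived from a necessary and sufficient condition for exact triangular scaling between two given states. This condition holds on every separable Hilbert space and does not require complete positivity. We also show that the triangular bridge is unique up to unitaries that commute with the two states.
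\end{abstract}

\section{Introduction}
For a finite Markov chain, Schr\"odinger's bridge problem asks for positive diagonal matrices $D_1,D_2$ that turn a stochastic matrix $A$ into a stochastic matrix $D_1AD_2$ sending one prescribed probability vector to another. Positivity of the entries of $A$ is sufficient \cite{Sin64,GP15}. The exact condition on the zero pattern of $A$ is known \cite{Bru68,Men68}, and positive kernels on infinite state spaces were treated by Beurling \cite{Beu60}. This paper concerns the quantum version of the problem, which was posed by Georgiou and Pavon \cite{GP15}.

Let $\cH$ be a separable complex Hilbert space of dimension $1\le n\le\infty$, and let $\cT$ be its trace class. We use matrix notation: $y^*x$ is the inner product and $xy^*$ is an operator of rank at most one. A \emph{state} is a positive semi-definite operator of trace $1$. It is \emph{faithful} if it is injective. A \emph{Markov map} is a linear map $Q:\cT\to\cT$ that sends states to states. It is a \emph{quantum channel} if it is also completely positive. By \cite{Kra83} this means that
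\begin{equation}\label{kraus}
Q(X)=\sum_i A_iXA_i^*,\qquad \sum_i A_i^*A_i=I,
\end{equation}
for finitely or countably many operators $A_i$. A Markov map is bounded, and is determined by the continuous function
\begin{equation}\label{defq}
q(x,y)=y^*Q(xx^*)y,\qquad x,y\in\cH .
\end{equation}
We call $Q$ \emph{positivity improving} (``positive'' in \cite{Fri17}) if $q(x,y)>0$ for all $x,y\ne0$. \emph{Throughout we assume that $Q$ has full output support}, i.e., $q(\cdot,y)\not\equiv0$ for every $y\neq 0$. For $n<\infty$ this is necessary for the existence of the bridges defined next.

A Markov map $R$ is a \emph{scaling} of $Q$ if $R(X)=S^*Q(TXT^*)S$ in the following sense. The operators $S,T$ are closed and injective, with dense domains and dense ranges, and
\begin{equation}\label{defscal}
y^*R(xx^*)y=q(Tx,Sy),\qquad x\in\operatorname{dom}T,\ y\in\operatorname{dom}S.
\end{equation}
For $n<\infty$ this is the usual scaling by invertible matrices. Given faithful states $\alpha,\beta$, a scaling with $R(\alpha)=\beta$ is called a \emph{bridge} from $\alpha$ to $\beta$. For $n=\infty$ unbounded operators cannot be avoided. Indeed, if $Q(X)=(\tr X)\sigma$ and $S$ is bounded, then $\beta$ is a multiple of $S^*\sigma S$, so its eigenvalues decay at least as fast as those of $\sigma$.

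\begin{prob}\label{prob}
Call a quantum channel \emph{universal} if it has a bridge from $\alpha$ to $\beta$ for all faithful states $\alpha,\beta$. Which channels are universal?
\end{prob}

The main theorem of Friedland \cite{Fri17} says that for $n<\infty$ every positivity improving channel is universal. The case $\alpha=\beta=\frac1nI$ is due to Gurvits \cite{Gur04}, see also \cite{GP15}. For these uniform states the exact condition for a bridge is known, also without complete positivity \cite{Car16,Ide16}. For general states the closest work is that of Franks \cite[Theorems 18, 19]{Fra18}. For $n<\infty$ he characterized the completely positive maps that can be scaled \emph{approximately} to given marginals, by triangular or by arbitrary matrices. Hirai \cite{Hir22} rederived the triangular criterion by convex analysis on Hadamard spaces. All these results are finite dimensional.

We solve Problem \ref{prob} in every dimension (Theorem \ref{main}). For $n=\infty$ the answer is the following. \emph{The channel \eqref{kraus} is universal if and only if the operators $PA_iP$ span an infinite dimensional space for every orthogonal projection $P$ with finite dimensional kernel.} For $n<\infty$, a channel is universal if and only if it has a unital scaling and, for all $k,l\le n$, one of its $k\times l$ compressions is rank-nondecreasing. These classes are much larger than the class of positivity improving channels. For example, they contain the bosonic pure loss channel and the completely dephasing channel, respectively.

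The proof rests on a necessary and sufficient condition for the existence of an \emph{exact} triangular bridge between two given states (Theorem \ref{given}). It holds for all Markov maps and all $n\le\infty$, with no bound on $q$ from below and no entropy or energy condition on the states. The triangular bridge is essentially unique whenever it exists (Theorem \ref{uniq}). In \cite{Fri17} uniqueness was obtained, for a different normalization, when both states are close to $\frac1nI$.

Several ideas are borrowed. Triangular scalings, the decomposition of a state into its spectral projections, and the inequalities (S1) below come from \cite{Fra18}. The approximate version of our answer for $n<\infty$ can be read off from that paper. Polystability comes from invariant theory. For completely positive maps in finite dimension, Theorem \ref{given} is the criterion that one expects from \cite{KN79,Kin94}. Our proof uses neither invariant theory nor a capacity functional, which is why it extends to Markov maps and to $n=\infty$. The use of Hilbert's metric follows \cite{GP15,Fri17}.

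The paper is organized as follows. In \S\ref{sec:forms} we solve a Schr\"odinger system for biquadratic forms. In \S\ref{sec:prelim} we relate it to bridges and prove a lemma on Kraus ranks. The existence theorems are in \S\ref{sec:exist}, and uniqueness is treated in \S\ref{sec:uniq}.

\section{Schr\"odinger's system for biquadratic forms}\label{sec:forms}
A \emph{system} consists of the following data. First, two complex vector spaces $V,W$, which are unions of finite or infinite chains $V_1\subseteq V_2\subseteq\cdots$ and $W_1\subseteq W_2\subseteq\cdots$ of finite dimensional subspaces. Second, weights $a_k,b_l>0$ with
\[
\sum_k a_k\dim V_k=\sum_l b_l\dim W_l=:\mu\in(0,\infty).
\]
Third, a function $q:V\times W\to[0,\infty)$ that is a Hermitian quadratic form in each variable when the other is fixed. Its polarization in both variables is denoted by $q(x,x';y,y')$. The zeros of a positive semi-definite form constitute its kernel. Hence if $q$ vanishes on a product of two sets, it vanishes on the product of their spans. We use this repeatedly.

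For subspaces $E\subseteq V$ and $F\subseteq W$ let
\[
d_a(E)=\sum_k a_k\dim(E\cap V_k),\qquad d_b(F)=\sum_l b_l\dim(F\cap W_l).
\]
The function $d_a$ is strictly increasing. By dominated convergence it is continuous along monotone sequences of subspaces. Term by term one sees that
\begin{equation}\label{super}
d_a(E\cap E')+d_a(E+E')\ge d_a(E)+d_a(E').
\end{equation}
The same holds for $d_b$. Call $(E,F)$ a \emph{null pair} if $q$ vanishes on $E\times F$. Its \emph{weight} is $d_a(E)+d_b(F)$. A null pair of weight $\mu$ is called \emph{tight}. The pairs $(V,0)$ and $(0,W)$ are the \emph{trivial} tight pairs, and every other tight pair has $E\ne0$ and $F\ne0$. The system is \emph{polystable} if
\begin{itemize}
\item[(S1)] every null pair has weight at most $\mu$;
\item[(S2)] for every tight pair $(E,F)$ there is a tight pair $(E',F')$ with $E\cap E'=0$ and $F\cap F'=0$.
\end{itemize}
It is \emph{stable} if (S1) holds and all tight pairs are trivial. A stable system is polystable.

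Let $\cI$ be a disjoint union of sets $\cI_k$ with $|\cI_k|=\dim V_k$. Put $a(i)=a_k$ for $i\in\cI_k$, and regard $a$ as a measure on $\cI$. If $g$ is a positive definite Hermitian form on $V$, a \emph{$g$-frame} is a family $(x_i)_{i\in\cI}$ such that $(x_i)_{i\in\cI_k}$ is a $g$-orthonormal basis of $V_k$ for each $k$. No relation between different $k$ is required. Define $\cJ$, $b(j)$ and $h$-frames $(y_j)_{j\in \cJ}$ in $W$ in the same way. We write $g(x)$ for $g(x,x)$. A \emph{solution} of the system is a pair of positive definite forms $g$ on $V$ and $h$ on $W$ such that
\begin{equation}\label{system}
g(x)=\sum_{j\in\cJ}b(j)\,q(x,y_j),\qquad h(y)=\sum_{i\in\cI}a(i)\,q(x_i,y),\qquad x\in V,\ y\in W.
\end{equation}
The sum over each $\cI_k$ or $\cJ_l$ is a trace, so the choice of frames does not matter. For a solution, the nonnegative matrix
\begin{equation}\label{defpi}
\pi_{ij}=a(i)\,b(j)\,q(x_i,y_j)
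\end{equation}
has row sums $a(i)$ and column sums $b(j)$. Every nonnegative matrix with these sums satisfies
\begin{equation}\label{count}
a(\cI_0)+b(\cJ_0)=\mu+\pi(\cI_0\times\cJ_0)-\pi(\cI_0^c\times\cJ_0^c)\qquad\text{for all }\cI_0\subseteq\cI,\ \cJ_0\subseteq\cJ.
\end{equation}

\begin{theo}\label{abstract}
A system has a solution if and only if it is polystable.
\end{theo}

We prepare the proof with three lemmas. For the first, assume that both chains are finite, and fix inner products on $V$ and $W$. Define mutually dual linear maps $Q,Q'$ by $y^*Q(xx^*)y=x^*Q'(yy^*)x=q(x,y)$. Let $P_k$ be the orthogonal projection on $V_k$. For a positive definite operator $G$ on $V$ let
\begin{equation}\label{defDelta}
\Delta_a(G)=\sum_k a_k(P_kGP_k)^{-1},
\end{equation}
where each inverse is taken on $V_k$ and extended by zero. Then $\Delta_a(G)\succ0$, because the last member of the chain is $V$. Define $\Delta_b$ on $W$ in the same way. Recall that the rays of positive definite operators form a complete metric space under Hilbert's metric
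\[
\operatorname{dist}(G,G')=\min\{\log(t/s):\ sG\preceq G'\preceq tG,\ s>0\}.
\]

\begin{lemma}\label{finite}
Assume that both chains are finite and that $0<c_0\le q(x,y)\le c_1$ for all unit vectors $x,y$. Let $\kappa=(c_1-c_0)/(c_1+c_0)$. Then $\Psi=Q'\circ\Delta_b\circ Q\circ\Delta_a$ has Lipschitz constant at most $\kappa^2$ in Hilbert's metric, and the system has a solution.
\end{lemma}
\begin{proof}
The maps $\Delta_a,\Delta_b$ reverse order and are homogeneous of degree $-1$, so they do not increase distances. For $X\succeq0$ we have $c_0(\tr X)I\preceq Q(X)\preceq c_1(\tr X)I$. Thus the image of the cone under $Q$ has diameter $D\le2\log(c_1/c_0)$. By Birkhoff's theorem \cite{Bir57}, the Lipschitz constant of $Q$ is at most $\tanh(D/4)\le\kappa$. The same holds for $Q'$. This proves the first claim.

By Banach's theorem, $\Psi(G)=cG$ for some $G\succ0$ and $c>0$. Let $H=Q(\Delta_a(G))$. Since $\tr G\Delta_a(G)=\tr H\Delta_b(H)=\mu$, duality gives
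\[
c\mu=\tr \Delta_a(G)Q'(\Delta_b(H))=\tr H\Delta_b(H)=\mu .
\]
So $c=1$. For a frame of the form $g(x)=x^*Gx$ we have $\sum_ia(i)x_ix_i^*=\Delta_a(G)$, and similarly for $h(y)=y^*Hy$. Hence the equations $G=Q'(\Delta_b(H))$ and $H=Q(\Delta_a(G))$ are \eqref{system}.
\end{proof}

\begin{lemma}\label{stable}
A stable system has a solution.
\end{lemma}
\begin{proof}
Fix inner products on $V$ and $W$. For large $N$, discard the members of both chains with index greater than $N$. Multiply the remaining weights on each side by a constant so that the total is again $\mu$. Call the new weights $a^N,b^N$, and extend them by zero. Both constants tend to $1$, and we may assume that they lie in $[1,2]$. By Lemma \ref{finite}, the truncated system with the form
\[
q_N(x,y)=q(x,y)+N^{-1}\|x\|^2\|y\|^2
\]
has a solution $(g_N,h_N)$. Diagonalizing $g_N$ on each $V_k$ and $h_N$ on each $W_l$, we get frames
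\[
x_i^N=(s_i^N)^{1/2}u_i^N,\qquad y_j^N=(t_j^N)^{1/2}v_j^N,\qquad s_i^N,t_j^N>0,
\]
where $(u_i^N)$ and $(v_j^N)$ are frames for the fixed inner products. The matrix
\begin{equation}\label{piN}
\pi^N_{ij}=a^N(i)\,b^N(j)\,s_i^Nt_j^N\,q_N(u_i^N,v_j^N),
\end{equation}
extended by zero, has row sums $a^N(i)$ and column sums $b^N(j)$. For $c>0$ the pair $(cg_N,c^{-1}h_N)$ is again a solution. So we may assume that $s^N_{i_0}=1$ for a fixed index $i_0$.

Pass to a subsequence along which, for all $i$ and $j$,
\[
u_i^N\to u_i,\quad v_j^N\to v_j,\quad s_i^N\to s_i\in[0,\infty],\quad t_j^N\to t_j\in[0,\infty],\quad \pi^N_{ij}\to\pi_{ij}.
\]
As $\pi^N_{ij}\le2\min(a(i),b(j))$, dominated convergence shows that $\pi$ has row sums $a(i)$ and column sums $b(j)$. Let $(\cI_0,\cJ_0)$ be either of the pairs
\begin{equation}\label{cuts}
\bigl(\{i: s_i=\infty\},\{j: t_j>0\}\bigr),\qquad \bigl(\{i: s_i>0\},\{j: t_j=\infty\}\bigr).
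\end{equation}
Then $s_i^Nt_j^N\to\infty$ on $\cI_0\times\cJ_0$, and $s_i^Nt_j^N\to0$ on $\cI_0^c\times\cJ_0^c$. By \eqref{piN}, $q(u_i,v_j)=0$ on the first set and $\pi_{ij}=0$ on the second. Therefore $E=\spn\{u_i:i\in\cI_0\}$ and $F=\spn\{v_j:j\in\cJ_0\}$ form a null pair. The limit families $(u_i),(v_j)$ are frames, so \eqref{count} gives
\[
d_a(E)+d_b(F)\ge a(\cI_0)+b(\cJ_0)\ge\mu .
\]
By stability $(E,F)$ is trivial. Hence $(\cI_0,\cJ_0)$ equals $(\cI,\emptyset)$ or $(\emptyset,\cJ)$. Since $s_{i_0}=1$, the first pair in \eqref{cuts} is $(\emptyset,\cJ)$ and the second is $(\cI,\emptyset)$. That is, all $s_i$ and $t_j$ are finite and positive.

It follows that $g_N,h_N$ converge pointwise to positive definite forms $g,h$, and that their frames converge to frames of $g,h$. It remains to pass to the limit in \eqref{system}. For $x\in V_k$ and large $N$, the Cauchy--Schwarz inequality gives
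\[
b^N(j)\,q_N(x,y_j^N)\le g_N(x)\,b^N(j)\sum_{i\in\cI_k}q_N(x_i^N,y_j^N)=\frac{g_N(x)}{a_k^N}\sum_{i\in\cI_k}\pi^N_{ij}\le\frac{2g_N(x)}{a_k}\,b(j).
\]
So dominated convergence applies to the first equation. The second is symmetric.
\end{proof}

We say that a system is the \emph{direct sum} of finitely or countably many pairs of subspaces $(V^p,W^p)$ if
\[
V_k=\bigoplus_p(V^p\cap V_k),\qquad W_l=\bigoplus_p(W^p\cap W_l),\qquad d_a(V^p)=d_b(W^p)>0
\]
for all $k,l,p$, and $q$ vanishes on $V^p\times W^{p'}$ for $p\ne p'$. Each summand is a system with the induced chains. For $y\in W^p$, the value $q(x,y)$ depends only on the component of $x$ in $V^p$, and symmetrically. Hence the orthogonal sum of solutions of the summands is a solution of the whole system.

\begin{lemma}\label{decomp}
A polystable system is a direct sum of stable systems.
\end{lemma}
\begin{proof}
If $(E,F)$ and $(E',F')$ are tight, then $(E\cap E',F+F')$ and $(E+E',F\cap F')$ are null pairs. By \eqref{super} and (S1) both are tight. We call the first one the \emph{meet} of the two pairs.

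\emph{Step 1: a nontrivial tight pair $(E,F)$ splits the system into two polystable summands.} Let $(E',F')$ be given by (S2). We have $d_a(E)+d_a(E')\le\mu$ and $d_b(F)+d_b(F')\le\mu$, and the four terms add up to $2\mu$. So both are equalities, and the system is the direct sum of $(E,F')$ and $(E',F)$.

By symmetry it is enough to consider the summand $(E,F')$. A null pair $(E_1,F_1)$ in it gives the null pair $(E_1,F_1\oplus F)$ of the whole system, whose weight is larger by $d_b(F)=\mu-d_a(E)$. Thus the summand satisfies (S1), and $(E_1,F_1)$ is tight in it exactly when $(E_1,F_1\oplus F)$ is tight. In that case apply (S2) to $(E_1,F_1\oplus F)$ to get a pair $(E_2,F_2)$. Its meet with $(E,F)$ is $(E_3,F_3\oplus F)$, where $E_3=E_2\cap E$ and $F_3=(F_2+F)\cap F'$. So $(E_3,F_3)$ is tight in the summand, and $E_1\cap E_3=0$. Suppose that $y_1=y_2+y$ with $y_1\in F_1$, $y_2\in F_2$, $y\in F$. Then $y_2\in F_2\cap(F_1\oplus F)=0$, so $y_1\in F'\cap F=0$. Hence $F_1\cap F_3=0$, and (S2) holds in the summand.

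\emph{Step 2: if $V_k\ne0$, then either the system is stable or Step 1 splits off a stable summand that meets $V_k$ nontrivially.} Call a subspace of $V$ tight if it is the first member of a tight pair. Among the nonzero spaces $E\cap V_k$ with $E$ tight, choose one of least dimension and call it $M$. Let $E_*$ be the intersection of all tight subspaces containing $M$. On each $V_m$ this intersection is attained by finitely many of them. Taking successive meets, we get tight pairs $(E_m,F_m)$ with $E_m$ decreasing to $E_*$ and $F_m$ increasing. By continuity, $(E_*,\bigcup_mF_m)$ is tight.

Thus $E_*$ is the first space of a polystable summand, which is the whole system if $E_*=V$. Suppose that this summand is not stable. By Step 1, $E_*=E'\oplus E''$ with $E',E''$ nonzero and tight, and $M=(E'\cap V_k)\oplus(E''\cap V_k)$. By the choice of $M$, one of $E',E''$ contains $M$. This contradicts the definition of $E_*$.

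\emph{Step 3.} Apply Step 2 repeatedly to the remaining summand, always with the least $k$ for which it meets $V_k$ nontrivially. If the process stops we are done. Otherwise we get stable summands $(V^p,W^p)$, $p\ge1$, and each $V_k$ is exhausted after finitely many steps. So $V_k=\bigoplus_p(V^p\cap V_k)$ for all $k$. Then $\sum_pd_b(W^p)=\sum_pd_a(V^p)=\mu$, which forces $W_l=\bigoplus_p(W^p\cap W_l)$ for all $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{abstract}]
A polystable system has a solution by Lemmas \ref{stable} and \ref{decomp}. Conversely, let $(g,h)$ be a solution and let $(E,F)$ be a null pair. Choose a $g$-frame whose $k$-th basis contains a basis of $E\cap V_k$, for every $k$. Let $\cI_0$ be the set of indices of all these vectors. Choose an $h$-frame and $\cJ_0$ for $F$ in the same way. For the matrix \eqref{defpi}, identity \eqref{count} reads
\[
d_a(E)+d_b(F)=\mu-\pi(\cI_0^c\times\cJ_0^c).
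\]
This proves (S1). If $(E,F)$ is tight, then $E'=\spn\{x_i:i\notin\cI_0\}$ and $F'=\spn\{y_j:j\notin\cJ_0\}$ form a null pair of weight at least $a(\cI_0^c)+b(\cJ_0^c)=\mu$. By (S1) equality holds. So for each $k$ the space $E'\cap V_k$ is spanned by the $x_i$ with $i\in\cI_k\setminus\cI_0$. Hence $E\cap E'=0$. Similarly $F\cap F'=0$, and (S2) follows.
\end{proof}

\section{Preliminary results on bridges and Kraus ranks}\label{sec:prelim}
Let $\alpha$ be a faithful state with distinct eigenvalues $\lambda_1>\lambda_2>\cdots$. Let $V_k$ be the sum of the eigenspaces of $\lambda_1,\dots,\lambda_k$, and let $P_k$ be the orthogonal projection on $V_k$. Put $a_k=\lambda_k-\lambda_{k+1}$, where $\lambda_{k+1}=0$ if $\lambda_k$ is the smallest eigenvalue. Then
\[
\alpha=\sum_ka_kP_k,\qquad\sum_ka_k\dim V_k=1,
\]
and $V=\bigcup_kV_k$ is dense in $\cH$. Define $W_l$, $b_l$ and $W$ from a faithful state $\beta$ in the same way. These \emph{spectral chains}, together with the form \eqref{defq}, make up a system $\cS(Q,\alpha,\beta)$ with $\mu=1$.

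A bridge from $\alpha$ to $\beta$ is \emph{triangular} if $T$ and $S$ are the closures of operators defined on $V$ and $W$ with $TV_k=V_k$ and $SW_l=W_l$ for all $k,l$. In other words, $T$ and $S$ are block upper triangular in ordered eigenbases of $\alpha$ and $\beta$. For $n<\infty$ and $\alpha=\beta=\frac1nI$ this is no restriction.

\begin{lemma}\label{dictionary}
Let $Q$ be a Markov map. Let $T:V\to V$ and $S:W\to W$ be linear maps with $TV_k=V_k$ and $SW_l=W_l$ for all $k,l$. They have closures that define a bridge from $\alpha$ to $\beta$ if and only if
\begin{equation}\label{gh}
g(x)=\|T^{-1}x\|^2,\qquad h(y)=\|\beta^{1/2}S^{-1}y\|^2
\end{equation}
is a solution of $\cS(Q,\alpha,\beta)$. Every pair of positive definite forms on $V,W$ can be written as in \eqref{gh}.
\end{lemma}
\begin{proof}
The last claim is the Gram--Schmidt process. Let $(e_m)$ and $(f_m)$ be orthonormal eigenbases of $\alpha$ and $\beta$, with eigenvalues $\alpha_m$ and $\beta_m$. The vectors $Te_m$ with $e_m\in V_k$ form a $g$-orthonormal basis of $V_k$. The vectors $\beta_m^{-1/2}Sf_m$ with $f_m\in W_l$ form an $h$-orthonormal basis of $W_l$. Also $\alpha_m$ is the sum of the $a_k$ with $e_m\in V_k$, and likewise for $\beta_m$. So the equations \eqref{system}, evaluated at $Tx$ and $Sy$, become
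\begin{equation}\label{marg}
\|x\|^2=\sum_m q(Tx,Sf_m),\qquad y^*\beta y=\sum_m\alpha_m\,q(Te_m,Sy),\qquad x\in V,\ y\in W.
\end{equation}
These hold for a bridge $R$, since $R$ preserves the trace and $R(\alpha)=\beta$.

Conversely, assume \eqref{marg}. For $X\in\cT_0=\bigcup_kP_k\cT P_k$, the operator $TXT^*\in\cT_0$ is defined as a product of finite matrices. Consider the form $(Sy)^*Q(TXT^*)Sy$ on $W$. If $X\succeq0$, it is positive semi-definite, and by \eqref{marg} its values at the vectors $f_m$ add up to $\tr X$. So it is the form of a positive semi-definite operator $R(X)$ of trace $\tr X$. This defines a linear map $R:\cT_0\to\cT$. Splitting the Hermitian and skew-Hermitian parts of $X$ into positive and negative parts gives $\|R(X)\|_1\le2\|X\|_1$. Hence $R$ extends to a Markov map on $\cT$, and $R(\alpha)=\beta$ by \eqref{marg}.

Let $r(x,y)=y^*R(xx^*)y$. Suppose that $x_m\in V$, $x_m\to x$ and $Tx_m\to z$. Then $r(x,y)=q(z,Sy)$ for all $y\in W$. Since $SW=W$ is dense, $R(xx^*)=0$ if and only if $Q(zz^*)=0$. Taking traces, $x=0$ if and only if $z=0$. Thus $T$ has an injective closure. Suppose next that $y_m\in W$, $y_m\to y$ and $Sy_m\to z$. Then $r(x,y)=q(Tx,z)$ for all $x\in V$. Both $Q$ and $R$ have full output support, the latter because $\beta$ is faithful. So $y=0$ if and only if $z=0$, and $S$ has an injective closure. The domains and ranges of the closures contain $V$ or $W$, and \eqref{defscal} holds by continuity.
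\end{proof}

Now let $Q$ be the channel \eqref{kraus}, and put $B(x,y)=(y^*A_ix)_i\in\ell^2$. The map $B$ is bounded, linear in $x$ and conjugate linear in $y$, and $q(x,y)=\|B(x,y)\|^2$. The Gram matrix of finitely many vectors $B(x_s,y_s)$ is
\begin{equation}\label{gram}
\bigl[\,y_s^*Q(x_sx_t^*)y_t\,\bigr]_{s,t}.
\end{equation}
A Markov map is completely positive exactly when all matrices \eqref{gram} are positive semi-definite. By polarization of \eqref{defscal} and continuity, every scaling of a channel is therefore a channel.

For a closed subspace $\cL\subseteq\cH$ with orthogonal projection $P$, the \emph{Kraus rank of $Q$ on $\cL$} is
\[
\rank_\cL Q=\dim\spn\{PA_iP\}=\dim\spn B(\cL,\cL)\in\{0,1,\dots,\infty\}.
\]
The two dimensions are the row rank and the column rank of the array $y^*A_ix$, with rows $i$ and columns $(x,y)\in\cL^2$. By \eqref{gram} they do not depend on the choice of the $A_i$.

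The first half of the next proof is a case of the universality of tensors of high strength \cite{KZ20,BDDE21}. We argue directly, by perturbing a matrix of maximal rank in the manner of Flanders \cite{Fla62}.

\begin{lemma}\label{generic}
Let $n=\infty$. Assume that $\rank_\cL Q=\infty$ for every closed subspace $\cL$ of finite codimension. Then there are orthonormal bases $(u_s)$ and $(v_s)$ of $\cH$ such that $q(x,y)>0$ for all nonzero finite linear combinations $x$ of the $u_s$ and $y$ of the $v_s$.
\end{lemma}
\begin{proof}
Fix $m\ge1$. For $z=(x_1,\dots,x_m,y_1,\dots,y_m)\in\cH^{2m}$ define
\[
M(z):\C^{m\times m}\to\ell^2,\qquad M(z)c=\sum_{s,t}c_{st}B(x_s,y_t).
\]
We claim that some $M(z)$ is injective. Choose $z$ for which $\rho=\rank M(z)$ is maximal, and suppose that $M(z)c=0$ with $c\ne0$. Let $\mathcal N$ be the range of $M(z)$, with basis $M(z)c^1,\dots,M(z)c^\rho$. The subspace
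\[
\cL=\{w\in\cH:\ B(w,y_t)\perp\mathcal N\text{ and }B(x_s,w)\perp\mathcal N\text{ for all }s,t\}
\]
is closed and has finite codimension. For $z'\in\cL^{2m}$ and real $\varepsilon$ we have
\[
M(z+\varepsilon z')=M(z)+\varepsilon M_1+\varepsilon^2M(z'),
\]
where the range of $M_1$ is orthogonal to $\mathcal N$. By maximality of $\rho$, for $\varepsilon\neq0$ the $\rho+1$ vectors
\[
M(z+\varepsilon z')c^1,\ \dots,\ M(z+\varepsilon z')c^\rho,\qquad \varepsilon^{-1}M(z+\varepsilon z')c=M_1c+\varepsilon M(z')c
\]
are linearly dependent. Letting $\varepsilon\to0$ gives $M_1c\in\mathcal N$, so $M_1c=0$. Dividing the last vector by $\varepsilon$ once more and letting $\varepsilon\to0$ gives $M(z')c\in\mathcal N$. Choose $s,t$ with $c_{st}\ne0$, and take all entries of $z'$ other than $x_s'$ and $y_t'$ to be zero. We obtain $B(\cL,\cL)\subseteq\mathcal N$, contrary to the hypothesis. This proves the claim.

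The Gram determinant of the $m^2$ vectors $B(x_s,y_t)$ is continuous in $z$ and is a polynomial on every real line. It is not identically zero. So the $z$ with $M(z)$ injective form an open dense subset of $\cH^{2m}$. Fix an orthonormal basis $(e_s)_{s\ge1}$. Apply Baire's theorem to the countable product of the closed balls $\|x_s-e_s\|\le2^{-s}$ and $\|y_s-e_s\|\le2^{-s}$. We get sequences $(x_s),(y_s)$ in these balls for which all the vectors $B(x_s,y_t)$ are linearly independent. Then $B(x,y)\ne0$ for nonzero $x\in\spn\{x_s\}$ and $y\in\spn\{y_s\}$. The operators $e_s\mapsto x_s$ and $e_s\mapsto y_s$ differ from $I$ by less than $1$ in Hilbert--Schmidt norm. They are therefore invertible, and both spans are dense. The Gram--Schmidt process gives the required bases.
\end{proof}

\section{Existence of bridges}\label{sec:exist}
\begin{theo}\label{given}
Let $n\le\infty$, let $Q$ be a Markov map with full output support, and let $\alpha,\beta$ be faithful states. Then $Q$ has a triangular bridge from $\alpha$ to $\beta$ if and only if $\cS(Q,\alpha,\beta)$ satisfies {\rm(S1)} and {\rm(S2)}. In particular, a positivity improving Markov map has a triangular bridge between any two faithful states.
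\end{theo}
\begin{proof}
Combine Theorem \ref{abstract} and Lemma \ref{dictionary}. If $q(x,y)>0$ for all nonzero $x\in V$ and $y\in W$, then every null pair has a zero member, so the system is stable.
\end{proof}

We can now solve Problem \ref{prob}.

\begin{theo}\label{main}
Let $Q$ be a quantum channel with full output support.
\begin{enumerate}
\item Let $n=\infty$. Then $Q$ is universal if and only if $\rank_\cL Q=\infty$ for every closed subspace $\cL$ of finite codimension.
\item Let $n<\infty$. Then $Q$ is universal if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] $Q$ can be scaled to a channel $R$ with $R(I)=I$.
\item[(b)] For all $1\le k,l\le n$ there are subspaces $U,U'\subseteq\C^n$ of dimensions $k,l$ such that
\begin{equation}\label{rnd}
\frac{\dim E}{k}+\frac{\dim F}{l}\le1\quad\text{for all subspaces }E\subseteq U,\ F\subseteq U'\text{ with }q|_{E\times F}=0 .
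\end{equation}
\end{enumerate}
\end{enumerate}
\end{theo}
\begin{proof}
We start with two observations. First, for unitary $O,O'$ let $Q_{O,O'}(X)=O'^*Q(OXO^*)O'$. This channel has the form $q(Ox,O'y)$, and each of its bridges is a bridge of $Q$.

Second, let $0<\theta<1$ and let $k,l\le n$ be positive integers. There is a faithful state $\alpha$ whose largest eigenvalue $\lambda_1$ has multiplicity $k$ and is at least $\theta/k$. For $E\subseteq V_1$ we then have $d_a(E)=\lambda_1\dim E\ge\theta\dim E/k$. Choose $\beta$ in the same way, with $l$ in place of $k$. Suppose that $R$ is a bridge from $\alpha$ to $\beta$, with operators $T,S$ and form $r(x,y)=y^*R(xx^*)y$. Then $R$ is a triangular bridge of itself, so $\cS(R,\alpha,\beta)$ satisfies (S1). Hence
\begin{equation}\label{test}
\frac{\dim E}{k}+\frac{\dim F}{l}\le\frac1\theta\quad\text{for all subspaces }E\subseteq V_1,\ F\subseteq W_1\text{ with }r|_{E\times F}=0.
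\end{equation}

\emph{1. Sufficiency.} Given $\alpha,\beta$, choose unitaries $O,O'$ that carry orthonormal eigenbases of $\alpha,\beta$ to the bases of Lemma \ref{generic}. Then $q(Ox,O'y)>0$ for all nonzero $x\in V$ and $y\in W$. So $\cS(Q_{O,O'},\alpha,\beta)$ is stable, and Theorem \ref{given} gives a bridge.

\emph{Necessity.} Suppose that $\cL$ has codimension $c<\infty$ and that $\rank_\cL Q=\rho<\infty$. Take $\theta=\frac34$, $k>4c$ and $l>4(c+\rho k)$. We show that no bridge $R$ exists between the corresponding states $\alpha,\beta$. Assume otherwise. Let $\cL_1$ and $\cL_2$ be the closures of
\[
\{x\in\operatorname{dom}T:\ Tx\in\cL\}\quad\text{and}\quad\{y\in\operatorname{dom}S:\ Sy\in\cL\}.
\]
Each displayed space has codimension at most $c$ in a dense subspace of $\cH$. So $\cL_1$ and $\cL_2$ have codimension at most $c$ in $\cH$. For $x_s,y_s$ in the displayed spaces, the matrix \eqref{gram} of $R$ equals that of $Q$ at $Tx_s,Sy_s$. It therefore has rank at most $\rho$. By continuity this remains true for $x_s\in\cL_1$ and $y_s\in\cL_2$. Thus $\dim\spn B_R(\cL_1,\cL_2)\le\rho$, where $B_R$ is the map $B$ of the channel $R$. Put
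\[
E=V_1\cap\cL_1,\qquad F=\{y\in W_1\cap\cL_2:\ B_R(x,y)=0\text{ for all }x\in E\}.
\]
Then $r$ vanishes on $E\times F$. Moreover $\dim E\ge k-c>\frac34k$ and $\dim F\ge l-c-\rho k>\frac34l$. Since $\frac32>\frac43$, this contradicts \eqref{test}.

\emph{2. Necessity.} Condition (a) is the case $\alpha=\beta=\frac1nI$. For (b), take $\theta$ with $1/\theta<1+1/(kl)$. The left side of \eqref{test} is a multiple of $1/(kl)$, so it is at most $1$. Hence $U=TV_1$ and $U'=SW_1$ satisfy \eqref{rnd}.

\emph{Sufficiency.} Universality and (b) are invariant under scaling. By (a) we may assume that $Q(I)=I$.

The condition $q|_{E\times F}=0$ means that $y^*A_ix=0$ for all $x\in E$, $y\in F$ and all $i$. It is algebraic in $(E,\overline F)$, where the bar denotes complex conjugation. So for fixed $k,l$ the pairs $(U,\overline{U'})$ that violate \eqref{rnd} form a finite union of projections of projective varieties. This set is Zariski closed in the product of two Grassmannians, and by (b) it is a proper subset. The variety of pairs of complete flags is irreducible. Hence there are two complete flags in $\C^n$ whose members of dimensions $k$ and $l$ satisfy \eqref{rnd} for all $k,l$ simultaneously.

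Let $\alpha,\beta$ be faithful. Form a system with the weights of $\alpha,\beta$ and the form $q$. As $V_k$ and $W_l$ take the members of the two flags that have the same dimensions as the members of the spectral chains. The weight of a null pair $(E,F)$ is the convex combination
\[
\sum_{k,l}(a_k\dim V_k)(b_l\dim W_l)\left[\frac{\dim(E\cap V_k)}{\dim V_k}+\frac{\dim(F\cap W_l)}{\dim W_l}\right].
\]
Each bracket is at most $1$, so (S1) holds. If $(E,F)$ is tight, every bracket equals $1$, and the last one gives $\dim E+\dim F=n$. Since $Q(I)=I$, the matrix $[q(e_i,f_j)]$ is doubly stochastic for any two orthonormal bases. Apply \eqref{count} to this matrix, with bases that extend bases of $E$ and $F$. It follows that \emph{$(E^\perp,F^\perp)$ is a null pair whenever $(E,F)$ is tight.}

Condition (S2) may fail for these chains, so we modify them. Choose a longest sequence of tight pairs $(E_p,F_p)$ with
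\[
0=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=\C^n,\qquad \C^n=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_m=0.
\]
Let $V^p=E_p\cap E_{p-1}^\perp$ and $W^p=F_{p-1}\cap F_p^\perp$. Then $q$ vanishes on $V^p\times W^{p'}$ for $p\ne p'$. For $p<p'$ this set lies in $E_p\times F_p$, and for $p>p'$ it lies in $E_{p'}^\perp\times F_{p'}^\perp$. Let $V^p_k$ be the orthogonal projection of $E_p\cap V_k$ to $V^p$. Let $W^p_l$ be the orthogonal projection of $F_{p-1}\cap W_l$ to $W^p$. For $E\subseteq V^p$ and $F\subseteq W^p$ we have
\begin{align*}
\dim(E\cap V^p_k)&=\dim\bigl((E_{p-1}\oplus E)\cap V_k\bigr)-\dim(E_{p-1}\cap V_k),\\
\dim(F\cap W^p_l)&=\dim\bigl((F_p\oplus F)\cap W_l\bigr)-\dim(F_p\cap W_l).
\end{align*}
So $(V^p,W^p)$ with the chains $V_k^p,W_l^p$ is a system of total mass
\[
\mu_p=d_a(E_p)-d_a(E_{p-1})=d_b(F_{p-1})-d_b(F_p)>0.
\]
A null pair $(E,F)$ of weight $w$ in it gives the null pair $(E_{p-1}\oplus E,F_p\oplus F)$ of the original system, of weight $w+1-\mu_p$. By (S1), $w\le\mu_p$. If $w=\mu_p$ and $(E,F)$ were nontrivial, we could lengthen the sequence. So the system $(V^p,W^p)$ is stable.

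The chains $\tilde V_k=\bigoplus_pV^p_k$ and $\tilde W_l=\bigoplus_pW^p_l$ therefore define a direct sum of stable systems, which has a solution by Lemma \ref{stable}. The dimension formulas above give $\dim\tilde V_k=\dim V_k$ and $\dim\tilde W_l=\dim W_l$. Choose unitaries $O,O'$ that carry the spectral chains of $\alpha,\beta$ onto these chains. Then $\cS(Q_{O,O'},\alpha,\beta)$ has a solution, and Lemma \ref{dictionary} gives a bridge.
\end{proof}

We close this section with examples that are not covered by \cite{Fri17}. Let $n<\infty$, and let $Q$ be the completely dephasing channel, which replaces the off-diagonal entries of $X$ by zeros. It is unital. If $q$ vanishes on $E\times F$, then $E$ and $F$ are supported on complementary sets of coordinates, say of sizes $s$ and $n-s$. For $U,U'$ in general position and $E\subseteq U$, $F\subseteq U'$, we get $\dim E\le\max(0,k+s-n)\le ks/n$ and likewise $\dim F\le l(n-s)/n$. So (b) holds, and $Q$ is universal. This channel has $n$ Kraus operators. That is the least possible number for a universal channel, by (b) with $k=1$ and $l=n$. A positivity improving channel needs at least $2n-1$, since any $2n-2$ bilinear equations have a common zero on $\mathbb P^{n-1}\times\mathbb P^{n-1}$.

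Next let $n=\infty$, with orthonormal basis $e_0,e_1,\dots$, and let $0<\eta<1$. The pure loss channel has Kraus operators $A_0,A_1,\dots$ given by
\[
A_ie_m=\Bigl[\tbinom mi\eta^{m-i}(1-\eta)^i\Bigr]^{1/2}e_{m-i}\quad(m\ge i),\qquad A_ie_m=0\quad(m<i).
\]
It fixes $e_0e_0^*$, so it is not positivity improving. It has full output support, because $A_0$ has dense range. Let $A=\sum_i c_iA_i$ be a nontrivial finite combination, and let $i_0$ be the least index with $c_{i_0}\ne0$. For $m\ge i_0$ the last nonzero coordinate of $Ae_m$ has index $m-i_0$. So $A$ has infinite rank, and $PAP\neq0$ for every orthogonal projection $P$ with finite dimensional kernel. Thus the channel is universal. On the other hand, for $n=\infty$ no channel with finitely many Kraus operators is universal.

\section{Uniqueness of triangular bridges}\label{sec:uniq}
\begin{theo}\label{uniq}
Let $n\le\infty$, let $Q$ be a Markov map with full output support, and let $\alpha,\beta$ be faithful states. Let $R$ and $\tilde R$ be triangular bridges from $\alpha$ to $\beta$, given by $(T,S)$ and $(\tilde T,\tilde S)$.
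\begin{enumerate}
\item There are unitaries $O,O'$, commuting with $\alpha,\beta$ respectively, such that $\tilde R(X)=O'^*R(OXO^*)O'$ for all $X$.
\item If $\cS(Q,\alpha,\beta)$ is stable, in particular if $Q$ is positivity improving, then $\tilde T=cTO$ and $\tilde S=c^{-1}SO'$ for some $c>0$ and some such $O,O'$.
\item Let $n<\infty$ and let $Q$ be positivity improving. Then the iterates of the map $\Psi$ of Lemma \ref{finite} converge in Hilbert's metric to the ray of $(TT^*)^{-1}$, from every positive definite starting point. Each step multiplies the distance by at most $\kappa^2$, where $\kappa<1$ depends only on $Q$.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{1.} Let $(g,h)$ and $(\tilde g,\tilde h)$ be the solutions \eqref{gh}. Choose a $g$-frame $(x_i)$ each of whose bases is also $\tilde g$-orthogonal, and choose an $h$-frame $(y_j)$ in the same way. Put $s_i=1/\tilde g(x_i)$ and $t_j=\tilde h(y_j)$. The matrices \eqref{defpi} of the two solutions are related by $\tilde\pi_{ij}=(s_i/t_j)\pi_{ij}$. They have the same row sums and the same column sums. As $\arctan$ is bounded, it follows that
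\[
\sum_{i,j}(\arctan s_i-\arctan t_j)\Bigl(\frac{s_i}{t_j}-1\Bigr)\pi_{ij}=0 .
\]
Every term is nonnegative. Hence $q(x_i,y_j)=0$ whenever $s_i\ne t_j$.

For $s>0$ let $E_s=\spn\{x_i:s_i=s\}$ and $F_s=\spn\{y_j:t_j=s\}$. Then $q$ vanishes on $E_s\times F_t$ for $s\ne t$. Polarizing \eqref{system} gives
\[
g(x,x')=\sum_jb(j)\,q(x,x';y_j,y_j),\qquad\tilde g(x,x')=\sum_jb(j)\,t_j^{-1}q(x,x';y_j,y_j).
\]
If $x$ or $x'$ lies in $E_s$, only the indices with $t_j=s$ contribute. So the spaces $E_s$ are mutually orthogonal for both $g$ and $\tilde g$, and $\tilde g=s^{-1}g$ on $E_s$. In particular $V=\bigoplus_sE_s$. In the same way $W=\bigoplus_sF_s$ is orthogonal for both $h$ and $\tilde h$, and $\tilde h=sh$ on $F_s$. Let $C$ be multiplication by $s^{1/2}$ on $E_s$, and let $C'$ be multiplication by $s^{-1/2}$ on $F_s$. The frame vectors are eigenvectors of these maps, so $CV_k=V_k$ and $C'W_l=W_l$. Moreover $\tilde g(Cx)=g(x)$ and $\tilde h(C'y)=h(y)$.

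We claim that
\begin{equation}\label{invar}
q(Cx,C'y)=q(x,y),\qquad x\in V,\ y\in W.
\end{equation}
Let $x\in E_s$, $x'\in E_{s'}$, $y\in F_t$ and $y'\in F_{t'}$. Suppose that $t\notin\{s,s'\}$. For every $z\in E_s+E_{s'}$ we have $q(z,y)=0$, hence $q(z,z;y,y')=0$ by the Cauchy--Schwarz inequality. Polarization in $z$ gives $q(x,x';y,y')=0$. The same argument applies to each of $t',s,s'$. So $q(x,x';y,y')\ne0$ implies $\{s,s'\}=\{t,t'\}$, and then $ss'=tt'$. Expanding both sides of \eqref{invar} now proves it.

Put $O=T^{-1}C^{-1}\tilde T$ on $V$ and $O'=S^{-1}C'^{-1}\tilde S$ on $W$. By \eqref{gh}, the maps $O$ and $\beta^{1/2}O'\beta^{-1/2}$ are isometric. They map each $V_k$, respectively each $W_l$, onto itself. So they preserve each eigenspace of $\alpha$, respectively of $\beta$. It follows that $O$ and $O'$ extend to unitaries commuting with $\alpha$ and $\beta$. By \eqref{invar}, $q(\tilde Tx,\tilde Sy)=q(TOx,SO'y)$ on $V\times W$. Part 1 follows by continuity.

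\emph{2.} Choose $s$ with $E_s\neq0$. Since $\pi_{ij}=0$ for $s_i\ne t_j$, we have $a(\{i:s_i=s\})=b(\{j:t_j=s\})$. So the null pair $(E_s,\sum_{t\ne s}F_t)$ has weight at least $1$. By stability $E_s=V$ and $F_s=W$. Thus $C=s^{1/2}I$ and $C'=s^{-1/2}I$.

\emph{3.} By Lemma \ref{dictionary}, the matrix $(TT^*)^{-1}$ of $g$ is a fixed point of $\Psi$. Now apply Lemma \ref{finite}, with $c_0$ and $c_1$ the extreme values of $q$ on pairs of unit vectors.
\end{proof}

The constant $\kappa^2$ in part 3 is the one obtained in \cite[Theorem 5.1]{Fri17} for $\alpha=\beta=\frac1nI$. The iteration there is built from the map $G\mapsto T\alpha T^*$, where $T$ is the positive definite solution of $T^*GT=I$. The map \eqref{defDelta} is given by the same formula with a triangular solution $T$. This choice makes it order reversing for every $\alpha$. We make no claim about the fixed points of the map in \cite{Fri17}.

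We leave two questions open. One is to describe, for $n=\infty$, the triples $(Q,\alpha,\beta)$ that admit a bridge with bounded $S$ and $T$. The other is to find the analog of Theorem \ref{main} for Markov maps that are not completely positive.

\end{document}
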